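\documentclass[1p,final]{elsarticle}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\begin{frontmatter}

\title{Asymptotically optimal codebooks of size $\frac32K^2$\\ and large sets of non-quadratic bent functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the Levenshtein bound, a complex codebook with about $tK^2$ codewords of length $K$, where $t\ge1$, has maximum crosscorrelation amplitude at least about $\sqrt{(2-1/t)/K}$. To our knowledge, the infinite families that reach this bound, exactly or asymptotically, all have $t=1$ or $t=2$. We show that it is also reached asymptotically at $t=3/2$. For every odd $m\ge3$, we use $\Z_4$-valued quadratic forms to construct a $(2^mK,K)$ codebook with $K=(2^{m+1}+2)/3$ that is within a factor $1+O(K^{-1/2})$ of the bound. For odd multiples $m$ of $3$, we obtain an asymptotically optimal family with $t=3/2$ over an alphabet of at most $7$ symbols. A second construction concerns sets of Boolean functions in $n$ variables whose pairwise sums are bent. If $2e\mid n$ and $n\ge4e$, we give such a set of size $2^{n-e}$ in which every nonzero member can be altered by an arbitrary function of $e$ linear forms, and we prove that no larger set has this freedom. For $e=3$, this gives sets of cubic functions with a quarter of the size of a Kerdock set.
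\end{abstract}

\end{frontmatter}

\section{Introduction}
Code division multiple access, space-time modulation and compressed sensing all need many unit vectors with small inner products. An $(N,K)$ codebook $\mathcal C$ consists of $N$ unit vectors $\mathbf c_0,\ldots,\mathbf c_{N-1}\in\mathbb C^K$, and its alphabet is the set of their entries. Its maximum crosscorrelation amplitude is
$$
I_{\max}(\mathcal C)=\max_{j\ne k}|\langle\mathbf c_j,\mathbf c_k\rangle|.
$$
The standard lower bounds are:
\begin{itemize}
\item the Welch bound \cite{W74}: $I_{\max}(\mathcal C)\ge\sqrt{\frac{N-K}{(N-1)K}}$ for $N\ge K$;
\item the Levenshtein bound \cite{L83}: $I_{\max}(\mathcal C)\ge I_L(N,K)=\sqrt{\frac{2N-K^2-K}{(N-K)(K+1)}}$ for $N>K^2$.
\end{itemize}
We say that a family of codebooks has \emph{ratio} $t$ if $K\to\infty$ and $N/K^2\to t$. In that case
\begin{equation}\label{limit}
K\,I_L(N,K)^2\longrightarrow 2-1/t .
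\end{equation}
Thus the two bounds agree asymptotically at $t=1$, and the second is stronger by a constant factor when $t>1$. We know of the following infinite families of complex codebooks with $I_{\max}/I_L\to1$.
\begin{itemize}
\item Complete sets of mutually unbiased bases give $(K^2+K,K)$ codebooks with $I_{\max}=I_L$ for prime powers $K$ \cite{CCKS97,WF89}. The codebooks that Heng and Yue \cite{HY17} and Qi, Mesnager and Tang \cite{QMT19} obtained from $\Z_4$-valued quadratic forms are of this kind. They have ratio $1$.
\item Character sums give asymptotically optimal codebooks, for example those in \cite{HDY17,TZZ16}. They also have ratio $1$.
\item Ganzhinov \cite{G22} found $((q^2-1)/2,(q-1)/2)$ codebooks with $I_{\max}=I_L$, where $q$ is a power of $3$. They have ratio $2$.
\end{itemize}
A few sporadic examples are listed in \cite{H82}. The paper \cite{QMT19} closes by asking for optimal or almost optimal codebooks with other parameters.

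Our main result answers this request at the new ratio $3/2$. For every odd $m\ge3$, Theorem \ref{main} gives a codebook with
$$
K=\frac{2^{m+1}+2}{3},\qquad N=2^mK,\qquad I_{\max}\le\frac{2}{2^{(m+1)/2}-1}.
$$
Hence the least possible amplitude for these parameters is $(1+o(1))\sqrt{4/(3K)}$. By comparison, deleting codewords from a family of ratio $2$ only guarantees about $\sqrt{3/(2K)}$. When $m$ is an odd multiple of $3$, Theorem \ref{small} achieves the same limit with an alphabet of at most $7$ symbols. These results are asymptotic: we do not obtain equality in the Levenshtein bound.

The method is to project a real Kerdock codebook onto a non-real eigenspace of a symmetry of order $3$. It is modelled on the family in \cite{G22}, whose parameters can be obtained by projecting mutually unbiased bases in characteristic $3$ onto an eigenspace of an involution.

Our second result concerns the functions from which such codebooks are built. Call a set of Boolean functions in $n$ variables a \emph{bent set} if the sum of any two distinct members is bent. A bent set has at most $2^{n-1}$ members, and the Kerdock sets of quadratic functions have this size \cite{CCKS97}. The largest sets of $\Z_4$-valued functions used in \cite{HY17,K26,QMT19} are also quadratic. The bent sets with non-quadratic sums that we know from the literature have only about $2^{n/2}$ members \cite{BK08,N91}.

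We show that the subfield forms used in \cite{QMT19} give much larger ones. If $2e\mid n$ and $n\ge4e$, there is a bent set of size $2^{n-e}$ in which each nonzero member can be altered, independently of the others, by any function of $e$ independent linear forms (Theorem \ref{free}). This size is the largest possible for such freedom (Proposition \ref{sharp}). For example, if $8\mid n$ and $n\ge16$, we get $2^{n-4}$ functions all of whose pairwise sums are cubic bent functions.

Section 2 collects the facts on $\Z_4$-valued quadratic forms that we need. Section 3 constructs the codebooks of ratio $3/2$. Section 4 treats non-quadratic functions, and Section 5 concludes the paper.

\section{Preliminaries}
Throughout, $q=2^m$, $i=\sqrt{-1}$, $\zeta=(1+i)/\sqrt2$ and $\omega=\exp(2\pi i/3)$. For $e\mid m$, we write $\tr_e^m$ for the trace from $\F_{2^m}$ to $\F_{2^e}$, and $\tr=\tr_1^m$. The inner product on $\mathbb C^K$ is $\langle u,v\rangle=\sum_xu(x)\overline{v(x)}$.

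\subsection{$\Z_4$-valued quadratic forms}
For $x\in\F_q$, let $\Tr(x)\in\Z_4$ be the trace of the Teichm\"uller representative of $x$ in the Galois ring $\mathbb{GR}(4,m)$. With addition of arguments taken in $\F_q$, we have \cite{HKCSS94}
\begin{equation}\label{Tr}
\Tr(x+y)=\Tr(x)+\Tr(y)+2\tr(xy),\quad 2\Tr(x)=2\tr(x),\quad \Tr(x^2)=\Tr(x).
\end{equation}
A function $f:\F_q\to\Z_4$ is a $\Z_4$-valued quadratic form if $f(x+y)=f(x)+f(y)+2B(x,y)$ for a symmetric $\F_2$-bilinear form $B$. A function $f:\F_q\to\Z_4$ is \emph{generalized bent} if
$$
\Big|\sum_{x\in\F_q}i^{f(x)+2\tr(\lambda x)}\Big|=\sqrt q\qquad\text{for all }\lambda\in\F_q .
$$
A quadratic form is generalized bent exactly when $B$ is nondegenerate.

We call a family $(f_a)_{a\in\F_q}$ \emph{complete} if $f_a-f_b$ is generalized bent for all $a\ne b$. The family $f_a(x)=\Tr(ax)$ is complete, because $f_a-f_b$ has the bilinear form $\tr((a+b)^2xy)$.

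For $m=ek$ with $k$ odd, put
$$
P_e(x)=\tr_e^m\Big(\sum_{j=1}^{(k-1)/2}x^{2^{je}+1}\Big).
$$
This is a quadratic form over $\F_{2^e}$, and
\begin{equation}\label{polar}
P_e(x+y)+P_e(x)+P_e(y)=\tr_e^m\Big(y\sum_{j=1}^{k-1}x^{2^{je}}\Big)=\tr_e^m(xy)+\tr_e^m(x)\tr_e^m(y).
\end{equation}

\begin{theorem}[\cite{QMT19}]\label{qmt}
Let $e_1\mid\cdots\mid e_l$ be distinct proper divisors of $m$ with every $m/e_j$ odd. Let $\gamma_j\in\F_{2^{e_j}}$ satisfy $1+\gamma_1^2+\cdots+\gamma_j^2\ne0$ for $1\le j\le l$, and put
$$
f(x)=\Tr(x)+2\sum_{j=1}^l\tr_1^{e_j}\big(P_{e_j}(\gamma_jx)\big).
$$
Then the family $f_a(x)=f(ax)$, $a\in\F_q$, is complete.
\end{theorem}

\subsection{Real mutually unbiased bases}
Orthonormal bases of a real Euclidean space of dimension $d$ are \emph{mutually unbiased} if vectors from different bases always have inner product $\pm d^{-1/2}$.

Given a complete family, define vectors in $\mathbb C^q$ by
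$$
u_{a,\lambda}=q^{-1/2}\big(i^{f_a(x)+2\tr(\lambda x)}\big)_{x\in\F_q},\qquad u_{\infty,\lambda}=\zeta\,\mathbf e_\lambda\qquad(a,\lambda\in\F_q),
$$
where $(\mathbf e_\lambda)$ is the standard basis. For $a\in\F_q\cup\{\infty\}$, put
$$
\mathcal B_a=\{i^\epsilon u_{a,\lambda}:\epsilon\in\{0,1\},\ \lambda\in\F_q\}.
$$
The next lemma is the passage from complex to real Kerdock line sets in \cite{CCKS97}.

\begin{lemma}\label{real}
Let $m$ be odd, and regard $\mathbb C^q$ as a real space of dimension $2q$ with inner product $\mathrm{Re}\langle u,v\rangle$. Then the $q+1$ sets $\mathcal B_a$ are mutually unbiased orthonormal bases.
\end{lemma}
\begin{proof}
For fixed $a$, the $u_{a,\lambda}$ form a complex orthonormal basis, so $\mathcal B_a$ is a real orthonormal basis. For distinct $a,b\in\F_q$, the number $q\langle u_{a,\lambda},u_{b,\mu}\rangle$ is a Gaussian integer of norm $2^m$. It is therefore a unit times $(1+i)^m$. As $m$ is odd,
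$$
\langle u_{a,\lambda},u_{b,\mu}\rangle=(\pm1\pm i)/\sqrt{2q}.
$$
The same formula holds for $b=\infty$ by definition. Any power of $i$ times such a number has real part $\pm(2q)^{-1/2}$.
\end{proof}

\section{Codebooks of ratio $3/2$}
We first give the projection argument. We then apply it to two symmetries of order $3$.

\begin{lemma}\label{signs}
If $\epsilon_0,\epsilon_1,\epsilon_2\in\{\pm1\}$, then $\frac12(\epsilon_0+\epsilon_1\omega^{-1}+\epsilon_2\omega^{-2})$ is zero or a sixth root of unity.
\end{lemma}
\begin{proof}
If the signs are equal, the sum is zero. Otherwise one sign $\epsilon_j$ differs from the other two, and $1+\omega+\omega^2=0$ shows that the value is $\epsilon_j\omega^{-j}$.
\end{proof}

\begin{lemma}\label{project}
Let $d\ge16$, and let $g$ be a real orthogonal $d\times d$ matrix with $g^3=I$. Let $\mathcal A_1,\ldots,\mathcal A_s$ be orthonormal bases of $\mathbb R^d$ such that the $3s$ bases $g^j\mathcal A_l$, $j=0,1,2$, are mutually unbiased. Put
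$$
\Pi=\tfrac13(I+\omega^{-1}g+\omega^{-2}g^2),\qquad \delta=d^{-1/2}.
$$
Then for distinct $u,v\in\mathcal A_1\cup\cdots\cup\mathcal A_s$,
\begin{equation}\label{gram}
3\|\Pi u\|^2=1\pm\delta,\qquad 3|\langle\Pi u,\Pi v\rangle|\le2\delta .
\end{equation}
The vectors $\Pi u/\|\Pi u\|$, written in an orthonormal basis of the image of $\Pi$, form an $(sd,K)$ codebook with
$$
K=\frac{d-\mathrm{trace}(g)}3,\qquad I_{\max}\le\frac2{\sqrt d-1}.
$$
\end{lemma}
\begin{proof}
The matrix $\Pi$ is the orthogonal projection of $\mathbb C^d$ onto the $\omega$-eigenspace of $g$. Since $g$ is real, $\omega$ and $\overline\omega$ have the same multiplicity $K$. Hence $\mathrm{trace}(g)=d-3K$. For all $u,v$,
$$
3\langle\Pi u,\Pi v\rangle=3\langle\Pi u,v\rangle=\langle u,v\rangle+\omega^{-1}\langle gu,v\rangle+\omega^{-2}\langle g^2u,v\rangle .
$$
There are three cases.
\begin{itemize}
\item If $u$ and $v$ lie in different bases $\mathcal A_l$, the three inner products on the right are $\pm\delta$. By Lemma \ref{signs}, the sum has modulus $0$ or $2\delta$.
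\item If $u\ne v$ lie in the same basis, the first inner product is $0$ and the other two are $\pm\delta$. The sum has modulus $\delta$ or $\sqrt3\,\delta$.
\item If $u=v$, then $\langle g^2u,u\rangle=\langle gu,u\rangle=\pm\delta$, and the sum is $1-\langle gu,u\rangle$.
\end{itemize}
This proves (\ref{gram}). After normalization, $I_{\max}\le2\delta/(1-\delta)=2/(\sqrt d-1)$. This is less than $1$, so the $sd$ codewords are distinct.
\end{proof}

\subsection{A construction for every odd $m$}
In this subsection $m$ is odd and $f_a(x)=\Tr(ax)$. Define unitary $q\times q$ matrices
$$
H=q^{-1/2}\big((-1)^{\tr(xy)}\big)_{x,y\in\F_q},\qquad D=\mathrm{diag}\big(i^{\Tr(x)}\big)_{x\in\F_q},
$$
and put $\gamma=q^{-1/2}\sum_xi^{\Tr(x)}$. The sum is a Gaussian integer of norm $2^m$, so $\gamma$ is a primitive eighth root of unity.

\begin{lemma}\label{symmetry}
The matrix $g=\gamma^{-3}HD$ has the following properties.
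\begin{enumerate}
\item[(i)] $g^3=I$, and $g$ has trace $-2$ as a real linear map of $\mathbb C^q$.
\item[(ii)] For $a\in\F_q\cup\{\infty\}$, it maps $\mathcal B_a$ onto $\mathcal B_{1/(a+1)}$, up to the signs of the vectors.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{Tr}),
\begin{equation}\label{gauss}
\sum_{x\in\F_q}i^{\Tr(x)+2\tr(xy)}=\sum_{x\in\F_q}i^{\Tr(x+y)-\Tr(y)}=\gamma\sqrt q\;i^{-\Tr(y)} .
\end{equation}

(i) By (\ref{gauss}), the $(x,y)$ entry of $HDH$ is $\gamma q^{-1/2}i^{-\Tr(x+y)}$. By (\ref{Tr}), this means that $HDH=\gamma D^{-1}HD^{-1}$. Since $H^2=I$, we get $(HD)^3=\gamma I$, and so $g^3=\gamma^{-8}I=I$. Next,
$$
\mathrm{trace}(HD)=q^{-1/2}\sum_xi^{\Tr(x)+2\tr(x^2)}=q^{-1/2}\sum_xi^{-\Tr(x)}=\gamma^{-1}.
$$
Thus $g$ has complex trace $\gamma^{-4}=-1$, and its real trace is $-2$.

(ii) Let $\Omega_a=\mathcal B_a\cup-\mathcal B_a$. This set is closed under multiplication by $i$. From
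$$
\Tr(ax)+\Tr(x)=\Tr((a+1)x)+2\tr(\sqrt a\,x)
$$
we get $D\Omega_a=\Omega_{a+1}$ for $a\in\F_q$. Also $D\Omega_\infty=\Omega_\infty$.

For $a\in\F_q^*$, the substitution $x\mapsto x/a$ and (\ref{gauss}) give
$$
(Hu_{a,\lambda})(y)=\gamma q^{-1/2}i^{-\Tr((\lambda+y)/a)}=\gamma\,i^{-\Tr(\lambda/a)}\,u_{1/a,\;1/a+\lambda/a^2}(y).
$$
Moreover $Hu_{0,\lambda}=\zeta^{-1}u_{\infty,\lambda}$ and $Hu_{\infty,\lambda}=\zeta u_{0,\lambda}$. Any two primitive eighth roots of unity differ by a power of $i$. Hence $H\Omega_a=\gamma\Omega_{1/a}$ for all $a\in\F_q\cup\{\infty\}$, and
$$
g\Omega_a=\gamma^{-2}\Omega_{1/(a+1)}=\Omega_{1/(a+1)}. \qedhere
$$
\end{proof}

\begin{theorem}\label{main}
Let $m\ge3$ be odd, $q=2^m$, $K=(2q+2)/3$ and $N=qK$. There is a complex $(N,K)$ codebook $\mathcal C$ with
$$
\sqrt{\frac{4q-5}{(q-1)(2q+5)}}=I_L(N,K)\le I_{\max}(\mathcal C)\le\frac2{\sqrt{2q}-1}.
$$
As $m\to\infty$, we have $N/K^2\to3/2$, $K\,I_{\max}(\mathcal C)^2\to4/3$ and $I_{\max}(\mathcal C)/I_L(N,K)=1+O(K^{-1/2})$.
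\end{theorem}
\begin{proof}
Use coordinates with respect to $\mathcal B_\infty$ to identify the real space $\mathbb C^q$ with $\mathbb R^d$, where $d=2q$. The map $g$ of Lemma \ref{symmetry} becomes a real orthogonal matrix with $g^3=I$ and trace $-2$.

The permutation $a\mapsto1/(a+1)$ of $\F_q\cup\{\infty\}$ has order $3$. A fixed point would be a root of $a^2+a+1$, which has no root in $\F_q$ because $m$ is odd. So there are $s=(q+1)/3$ orbits, all of length $3$. Choose one basis $\mathcal B_a$ from each orbit. By Lemmas \ref{real} and \ref{symmetry}, these bases satisfy the hypothesis of Lemma \ref{project}. That lemma gives $2qs=qK$ codewords of length $(2q+2)/3$, together with the upper bound.

Since $q>K$, the Levenshtein bound applies, and
$$
I_L(qK,K)^2=\frac{2q-K-1}{(q-1)(K+1)}=\frac{4q-5}{(q-1)(2q+5)}=\frac2q\big(1+O(q^{-1})\big).
$$
The square of the upper bound is $\frac2q(1+O(q^{-1/2}))$. The asymptotic statements follow.
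\end{proof}

Table \ref{t1} compares the two bounds in Theorem \ref{main}.

\begin{table}[htbp]
\centering
\caption{The codebooks of Theorem \ref{main}}\label{t1}
\begin{tabular}{|r|r|r|c|c|c|}
\hline
$m$ & $K$ & $N$ & $I_L(N,K)$ & $2/(\sqrt{2q}-1)$ & quotient\\
\hline
5 & 22 & 704 & 0.23980 & 0.28571 & 1.191\\
7 & 86 & 11008 & 0.12367 & 0.13333 & 1.078\\
9 & 342 & 175104 & 0.06233 & 0.06452 & 1.035\\
11 & 1366 & 2797568 & 0.03123 & 0.03175 & 1.017\\
13 & 5462 & 44744704 & 0.01562 & 0.01575 & 1.008\\
\hline
\end{tabular}
\end{table}

\subsection{A construction over a small alphabet}
Theorem \ref{main} says nothing about the alphabet. When $3\mid m$, we can use a permutation of the coordinates as the symmetry, and the codewords become explicit.

Let $m\ge9$ be an odd multiple of $3$, and put $q_0=2^{m/3}$ and $\sigma=2^{(m-1)/2}$. Let $f=\Tr$, or let $f$ be any form from Theorem \ref{qmt} with all $\gamma_j\in\F_{q_0}$. Then $f(x^{q_0})=f(x)$.

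Let $X$ contain one element from each orbit of $x\mapsto x^{q_0}$ on $\F_q\setminus\F_{q_0}$, so that $|X|=(q-q_0)/3$. Define $\rho:\Z_4\to\{\pm1\}$ by $\rho(0)=\rho(1)=1$ and $\rho(2)=\rho(3)=-1$. For $a\in X$, $\lambda\in\F_q$ and $\epsilon\in\{0,1\}$, define a word with coordinates $(x,z)\in X\times\{0,1\}$ by
\begin{equation}\label{word}
c_{a,\lambda,\epsilon}(x,z)=\frac12\sum_{j=0}^2\omega^{-j}\rho\Big(\epsilon-z+f\big(ax^{q_0^j}\big)+2\tr\big(\lambda x^{q_0^j}\big)\Big).
\end{equation}
There are $N=qK_0$ such words, each of length $K_0=2(q-q_0)/3$.

\begin{lemma}\label{words}
Every entry of a word (\ref{word}) is zero or a sixth root of unity. Each word has Hamming weight $\sigma^2\pm\sigma/2$. Words with different indices have an inner product of modulus at most $\sigma$.
\end{lemma}
\begin{proof}
The first claim is Lemma \ref{signs}. Apply Lemma \ref{real} to $f_a(x)=f(ax)$, and take coordinates with respect to $\mathcal B_\infty$. Here $d=2q$ and $\delta=1/(2\sigma)$. Since $\mathrm{Re}(i^y\overline\zeta)=\rho(y)/\sqrt2$, the coordinate of $u=i^\epsilon u_{a,\lambda}$ along $i^zu_{\infty,x}$ is
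$$
u(x,z)=\delta\,\rho\big(\epsilon-z+f(ax)+2\tr(\lambda x)\big).
$$
Let $g$ be the permutation matrix given by $(gu)(x,z)=u(x^{q_0},z)$. It has order $3$. Because $f$ and $\tr$ are invariant under $x\mapsto x^{q_0}$, it maps $\mathcal B_a$ onto $\mathcal B_{a'}$ with $a'=a^{q_0^2}$. Thus Lemma \ref{project} applies to the bases $\mathcal B_a$ with $a\in X$.

A vector $w$ in the image of $\Pi$ satisfies $w(x^{q_0},z)=\omega w(x,z)$, so it vanishes for $x\in\F_{q_0}$. The inner product of two such vectors is therefore three times that of their restrictions to $X\times\{0,1\}$. The restriction of $\Pi u$ is $\frac{2\delta}3c_{a,\lambda,\epsilon}$. If $c$ and $c'$ are the words belonging to $u$ and $v$, it follows that
$$
3\langle\Pi u,\Pi v\rangle=4\delta^2\langle c,c'\rangle=\sigma^{-2}\langle c,c'\rangle .
$$
The remaining claims now follow from (\ref{gram}).
\end{proof}

\begin{theorem}\label{small}
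Let $m\ge9$ be an odd multiple of $3$, let $\sigma$, $K_0$ and $N$ be as above, and put $\ell=2^{\lceil m/4\rceil}$.
\begin{enumerate}
\item[(i)] The normalized words (\ref{word}) form an $(N,K_0)$ codebook with alphabet size at most $13$ and $I_{\max}\le2/(\sqrt{2q}-1)$.
\item[(ii)] There is an $(N,K_0+\sigma\ell)$ codebook with alphabet size at most $7$ and $I_{\max}\le(1+7/\ell)/\sigma$.
\end{enumerate}
Both families have ratio $3/2$ and satisfy $I_{\max}/I_L\to1$ as $m\to\infty$.
\end{theorem}
\begin{proof}
(i) There are at most two weights, and hence at most $1+6+6$ symbols. Lemma \ref{words} gives $I_{\max}\le\sigma/(\sigma^2-\sigma/2)=2/(\sqrt{2q}-1)$.

(ii) We append short tails to make the weights equal. For a polynomial over $\F_\ell$ of degree at most $7$, take the $0/1$ indicator vector of its graph in $\F_\ell^2$ and repeat it $\sigma/\ell$ times. This is possible because $\ell\mid\sigma$. We obtain $\ell^8\ge q^2>N$ tails of length $\sigma\ell$ and weight $\sigma$. Two different polynomials agree in at most $7$ points, so two different tails have inner product at most $7\sigma/\ell$.

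Append a different tail to each word of weight $\sigma^2-\sigma/2$, and append zeros to the other words. All words now have weight $\sigma^2+\sigma/2$, and their inner products have modulus at most $\sigma+7\sigma/\ell$. After normalization there are at most $7$ symbols, and the stated bound holds.

In both cases the length is $K=(\frac23+o(1))q$, since $\sigma\ell=O(q^{3/4})$. Also $N=(\frac23+o(1))q^2$ and $I_{\max}^2\le(2+o(1))/q$. Thus the ratio is $3/2$ and $K\,I_{\max}^2\le\frac43+o(1)$. By (\ref{limit}), $K\,I_L^2\to\frac43$, which proves the last claim.
\end{proof}

\section{Codebooks from non-quadratic bent functions}
In this section $m=ek$ with $k\ge3$ odd, and $m$ itself may be even. Put $r=2^e$, $T=\tr_e^m$, $V=\F_{2^m}\times\F_r$ and $n=m+e$, so that $|V|=2^n$. Every $n$ with $2e\mid n$ and $n\ge4e$ arises in this way. For $a\in\F_{2^m}$, define a quadratic form on $V$ over $\F_r$ by
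$$
G_a(x,z)=P_e(ax)+z\,T(ax).
$$
These forms make up the classical Kerdock set over $\F_r$ \cite{K82}. We shall add to each $G_a$ an arbitrary function of $T(ax)$.

Changing a single bent function by a function of suitable linear forms is a known device; see Carlet \cite{C94} and Tang et al.\ \cite{TZQ17}. Lemma \ref{coset} is a version of it. The new observation is Lemma \ref{isotropic}, which shows that the device applies to all pairs in the set at once.

\begin{lemma}\label{coset}
Let $G$ be a quadratic form on $V$ over $\F_r$ with nondegenerate polar form $B$. Let $U$ be an $\F_r$-subspace with $B(U,U)=0$, and let $\theta:V\to\mathbb C$ have modulus $1$ and be constant on the cosets of $U^\perp$. Then
$$
\Big|\sum_{v\in V}\theta(v)\psi(G(v))\chi(v)\Big|=2^{n/2}
$$
for every nontrivial additive character $\psi$ of $\F_r$ and every character $\chi$ of $V$.
\end{lemma}
\begin{proof}
Put $\phi(v)=\psi(G(v))\chi(v)$. As $B$ is nondegenerate, $|\sum_v\phi(v)|=2^{n/2}$. We have
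$$
\phi(v+u)=\phi(v)\phi(u)\psi(B(u,v)).
$$
Let $C$ be a coset of $U^\perp$. It is invariant under translation by $U$, and the character $u\mapsto\psi(B(u,v))$ of $U$ is the same for all $v\in C$. Hence $\sum_{v\in C}\phi(v)=0$ unless this character equals $1/\phi$ on $U$. Different cosets give different characters. So only one coset contributes to $\sum_v\phi(v)$, and $\theta$ multiplies that contribution by a constant of modulus $1$.
\end{proof}

\begin{lemma}\label{isotropic}
For $a\ne b$, the polar form $B$ of $G_a+G_b$ is nondegenerate. There is an $\F_r$-subspace $U$ with $B(U,U)=0$ and
$$
U^\perp=\{(x,z)\in V:T(ax)=T(bx)=0\}.
$$
\end{lemma}
\begin{proof}
Put $c=a+b$. By (\ref{polar}),
$$
B((x,z),(y,w))=T(c^2xy)+T(ax)T(ay)+T(bx)T(by)+zT(cy)+wT(cx).
$$
Suppose that $(x,z)$ is in the radical. Varying $w$ gives $T(cx)=0$, so $T(ax)$ and $T(bx)$ have a common value $\tau$. Varying $y$ gives $cx=\tau+z\in\F_r$. Since $k$ is odd, $T$ is the identity on $\F_r$, and so $cx=T(cx)=0$. Thus $x=0$, $\tau=0$ and $z=0$.

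Let $v_1=(0,1)$, so that $B(v_1,(y,w))=T(ay)+T(by)$. By nondegeneracy there is $v_2\in V$ with $B(v_2,(y,w))=T(ay)$ for all $(y,w)$. Then $B(v_2,v_1)=T(0)=0$. As $B$ is alternating and $\F_r$-bilinear, it vanishes on $U=\F_rv_1+\F_rv_2$. The space $U^\perp$ is as stated.
\end{proof}

\begin{theorem}\label{free}
For each $a\in\F_{2^m}$, let $h_a$ be an arbitrary function on $\F_r$.
\begin{enumerate}
\item[(i)] If the $h_a$ take values in $\F_2$, the $2^{n-e}$ functions
$$
g_a(x,z)=\tr_1^e(G_a(x,z))+h_a(T(ax))
$$
form a bent set on $V$.
\item[(ii)] If the $h_a$ take values in $\Z_4$, the $2^{n-e}$ functions $2\tr_1^e(G_a(x,z))+h_a(T(ax))$ have generalized bent pairwise differences.
\item[(iii)] If the $h_a$ take values in $\F_r$, the $2^{n-e}$ functions $G_a(x,z)+h_a(T(ax))$ have vectorial bent pairwise differences.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case, a Walsh coefficient for the pair $a\ne b$ is a sum as in Lemma \ref{coset}. Here $G=G_a+G_b$, and $\theta$ depends only on $T(ax)$ and $T(bx)$. By Lemma \ref{isotropic}, the hypotheses of Lemma \ref{coset} hold.
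\end{proof}

The size in Theorem \ref{free}(i) cannot be increased, even if only one member is allowed to vary.

\begin{proposition}\label{sharp}
Let $\mathcal S$ be a bent set on $\F_2^n$, let $g_0\in\mathcal S$, and let $L:\F_2^n\to\F_2^e$ be linear and surjective, with $e\ge1$. Suppose that $g+g_0+h\circ L$ is bent for all $g\in\mathcal S\setminus\{g_0\}$ and all $h:\F_2^e\to\F_2$. Then $|\mathcal S|\le2^{n-e}$.
\end{proposition}
\begin{proof}
After adding $g_0$ to every member, we may assume that $g_0=0$. Fix a nontrivial character $\chi$ of $\F_2^n$ that is trivial on $\ker L$. For $g\in\mathcal S\setminus\{0\}$, put $\phi=(-1)^g$ and
$$
A_g(u)=2^{-n}\sum_{x\in\F_2^n}\phi(x)\phi(x+u)\chi(x).
$$
Then $A_g(0)=0$. The Walsh transforms of $\phi$ and $\phi\chi$ have constant modulus $2^{n/2}$, so Parseval's identity gives $\sum_uA_g(u)^2=1$.

For $y\in\F_2^e$, let $\phi_y$ equal $\phi$ on $L^{-1}(y)$ and $0$ elsewhere, and let $\widehat\phi_y$ be its Walsh transform. By hypothesis, $(\sum_y\epsilon_y\widehat\phi_y)^2=2^n$ for every choice of signs $\epsilon_y$. Multiplying by $\epsilon_y\epsilon_{y'}$ and averaging over the signs gives $\widehat\phi_y\widehat\phi_{y'}=0$ for $y\ne y'$. Hence the crosscorrelation of $\phi_y$ and $\phi_{y'}$ vanishes identically. As $\chi$ is constant on each fibre of $L$, we get $A_g(u)=0$ whenever $L(u)\ne0$.

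For $u\ne0$, the vectors $2^{-n/2}((-1)^{g(x)+g(x+u)})_x$ with $g\in\mathcal S$ are orthonormal, because the derivatives of a bent function in nonzero directions are balanced. Bessel's inequality gives $\sum_{g\ne0}A_g(u)^2\le1$. Therefore
$$
|\mathcal S|-1=\sum_{u\in\ker L\setminus\{0\}}\ \sum_{g\ne0}A_g(u)^2\le2^{n-e}-1. \qedhere
$$
\end{proof}

Call two bent sets \emph{equivalent} if one arises from the other by an affine change of variables, the addition of one common function to all members, and the addition of an affine function to each member.

\begin{corollary}\label{degree}
Let $2e\mid n$ and $n\ge4e$. Among the bent sets of size $2^{n-e}$ in $n$ variables:
\begin{enumerate}
\item[(i)] if $e\ge3$, there is one consisting of $0$ and functions of degree $e$;
\item[(ii)] if $e\ge4$, there is one in which all pairwise sums have degree $e-1$;
\item[(iii)] there are at least $2^{(2^e-e-1)(2^{n-e}-1)-n^2-2n}$ inequivalent ones.
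\end{enumerate}
\end{corollary}
\begin{proof}
For $a\ne0$, the linear map $x\mapsto T(ax)$ is onto $\F_r$, so $h_a(T(ax))$ has the same degree as $h_a$. For (i), take $h_0=0$ and all other $h_a$ of degree $e$.

For (ii), take every $h_a$ equal to $h(y)=\tr_1^e(y^{r-2})$. Each function $\tr_1^e(\beta y^{r-2})$ with $\beta\in\F_r^*$ has degree $e-1$. If $a$ and $b$ are independent over $\F_r$, then $x\mapsto(T(ax),T(bx))$ is onto $\F_r^2$, and $h(T(ax))+h(T(bx))$ has degree $e-1$. Otherwise we may assume that $a\ne0$ and $b=ca$ with $c\in\F_r\setminus\{1\}$. Then $h(y)+h(cy)=\tr_1^e((1+c^{r-2})y^{r-2})$ also has degree $e-1$. As $e-1>2$, the quadratic terms do not affect the degree.

For (iii), fix $h_0=0$. Modulo affine functions, each other $h_a$ can be chosen in $2^{2^e-e-1}$ ways. The index $a$ is determined by $g_a$ modulo affine functions, because $g_a(x,z+1)+g_a(x,z)=\tr(ax)$. So different choices give different sets modulo affine functions, and all these sets contain $0$. An equivalence between two of them is determined by the change of variables and by the member that is sent to $0$. Each class therefore contains at most $2^{n^2+n}\cdot2^n$ of the sets.
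\end{proof}

\begin{remark}
The vectors $2^{-n/2}((-1)^{g_a(v)}\chi(v))_{v\in V}$, together with the standard basis, form a real $(2^{2n-e}+2^n,2^n)$ codebook with $I_{\max}=2^{-n/2}$ and alphabet size $4$. It is within a factor $\sqrt{1+2^{e-n}}$ of the Welch bound. For $e=3$, the bent set has a quarter of the largest possible size $2^{n-1}$. For $e=2$, Theorem \ref{free}(ii) gives a quarter of a complete family. Its member with index $a\ne0$ is not a $\Z_4$-valued quadratic form if $h_a\bmod2$ has degree $2$.
\end{remark}

\begin{remark}
Add all $\F_r$-affine functions to the functions in Theorem \ref{free}(iii). This gives an $r$-ary code of length $M=2^n$ with $M^2$ words. A vectorial bent function from $V$ to $\F_r$ has at most $(M+(r-1)\sqrt M)/r$ zeros, so the minimum distance is at least $\frac{r-1}r(M-\sqrt M)$. These are the parameters of the generalized Kerdock codes of Kuzmin and Nechaev \cite{KN94}. For $r\ge4$, they are thus attained by codes outside the second-order generalized Reed--Muller code, for instance with $h_a(y)=y^3$.
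\end{remark}

\section{Conclusion}
Projecting the real Kerdock codebooks onto an eigenspace of a symmetry of order $3$ gives complex codebooks of ratio $3/2$ that asymptotically achieve the Levenshtein bound. Their lengths are about $2^{m+1}/3$ with $m$ odd, and $7$ symbols suffice when $3\mid m$. For $2e\mid n$ and $n\ge4e$, we also found the largest size of a bent set in $n$ variables that tolerates arbitrary changes by functions of $e$ linear forms. We do not know whether an infinite family of ratio $3/2$ meets the bound exactly, whether any ratio above $1$ other than $3/2$ and $2$ can occur, or whether a bent set with a non-quadratic sum can have more than $2^{n-3}$ members.

\end{document}
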